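\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\IW}{\mathbb W}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\newcommand{\cW}{\mathcal W}
\newcommand{\1}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\wdt}{\operatorname{width}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{exa}[theorem]{Example}

\begin{document}

\title[Shallow ReLU networks on curves]
{On minimal representations of shallow ReLU networks on curves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Shallow networks, minimal representations, ReLU activation,
data manifolds, rigidity of frameworks}

\begin{abstract}
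On $\R^d$, a shallow ReLU network whose response has $n$ breaklines can be
replaced by one with at most $n+2$ neurons. We ask what takes the place of this
count when the inputs lie on a closed analytic curve $X\subset\R^d$, where
neurons with different breaklines can cancel. We show that almost every
piecewise affine function on $X$ with $n$ prescribed breakpoints needs at least
$n+\lceil (n-2)/(d-1)\rceil$ neurons, and that this bound is sharp for Fourier
features. On a convex plane curve, $2n-2$ neurons always suffice and are almost
always needed. The components of the manifold of minimal networks are then
indexed, up to permutations and signs, by the isostatic frameworks on the
breakpoints. For generic breakpoints these are the Laman graphs, unless $X$ is an
ellipse. Moreover, on every closed analytic curve all piecewise affine functions
are responses of shallow networks with $O(n)$ neurons, whereas representability
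fails on every manifold of higher dimension. The constant can be exponential in
the number of nested turns of the curve.
\end{abstract}

\maketitle

\section{Introduction}

The networks that achieve zero loss in a regression problem are those that agree
with the target on the support of the input distribution. For shallow ReLU
networks and full support, they are well understood. The response of a network
determines the hyperplanes along which it bends, its \emph{breaklines}. Dereich
and Kassing \cite{DK22} deduced from this that a response with $n$ breaklines has
minimal width $n$, $n+1$ or $n+2$. They also described the manifold of minimal
networks and counted its components. Their formula for the width was extended to
vector-valued outputs in \cite{Lin26}, and the underlying parameter symmetries
are studied in \cite{PTS20} and \cite{Ram26}.

Inputs, however, often lie on a submanifold, for instance because they are
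normalized or because a periodic variable is encoded by Fourier features
\cite{Tan20}. On a sphere of dimension at least two hardly anything changes
(Remark~\ref{rem:sphere}). On a curve the starting point of the theory is lost.
For example, on the unit circle one has
\begin{equation}\label{eq:square}
|x|+|y|-1=(x+y-1)_+ +(x-y-1)_+ +(-x+y-1)_+ +(-x-y-1)_+,
\end{equation}
and the two sides have no breakline in common. A function on a curve only shows
finitely many break\emph{points}. It does not show which of them share a neuron,
and several breaklines may meet the curve at a point where the function is
smooth. How many neurons does a function with $n$ breakpoints need, and what are
its minimal representations?

We study this question for closed analytic curves in $\R^d$. For any $n\ge2$
prescribed breakpoints, almost every function needs at least
\[
n+\Bigl\lceil\frac{n-2}{d-1}\Bigr\rceil
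\]
neurons. For Fourier features this is the exact width on an open set of
functions (Theorem~\ref{thm:lower}). So the excess over $n$ grows linearly in
$n$. For convex plane curves we obtain the full counterpart of the description in
\cite{DK22} for almost every function (Theorem~\ref{thm:oval}). The minimal width
is $2n-2$, and the minimal networks form a manifold with boundary of dimension
$2n-1$ with
\[
2^{2n-2}\,(2n-2)!\cdot\#\{\text{isostatic graphs on the breakpoints}\}
\]
components. For generic breakpoints the last factor is the number of Laman
graphs, with one exception: on an ellipse it is strictly smaller once $n\ge6$.

The reason is that a function on a convex curve is a system of forces in
equilibrium, and a network representing it is a truss that carries these forces.
The link between plane trusses and piecewise affine functions goes back to
Maxwell \cite{Max64}; see \cite{Mil17} for forces at the vertices of a convex
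polygon. The description of isostatic graphs rests on \cite{PG27}, \cite{Lam70}
and, for points on a conic, on \cite{BR80}, \cite{Ber17}, \cite{CS23}. The
parameter count in higher dimensions is familiar from parallel redrawings
\cite{Whi96}. In contrast to a framework on given joints, a network may use
additional joints anywhere on the curve, and one neuron may cross the curve many
times. Lemma~\ref{lem:dim} shows that this freedom almost never saves a neuron.

We then turn to the question of which functions are representable at all. On
$\R^d$ a continuous piecewise affine function need not be the response of a
shallow network \cite{DK22}, and the same is true on every manifold of dimension
at least two. On a closed analytic curve we show that all such functions are
representable, with a number of neurons linear in $n$ (Theorem~\ref{thm:rep}).
In particular, every deep ReLU network agrees on the curve with a shallow one.
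This may be expensive. On a generic spiral, a function computed by five neurons
in two hidden layers needs a shallow width that is exponential in the number of
turns (Theorem~\ref{thm:exp}).

Networks on manifolds have been studied with a view to approximation
\cite{SCC18} and, on curves, to training \cite{BGW20}. We are not aware of earlier
results on exact minimal representations in this setting. We do not determine the
largest width that occurs for Fourier features with $d\ge4$; we only show that it
lies between the bound above and $2n+3$.

\section{Shallow ReLU networks on curves}

In this section we fix the notation, following \cite{DK22} where possible. Let
$d\ge2$. A \emph{network} with $m$ neurons is a tuple
$\IW=((w_j^1,b_j^1,w_j^2)_{j\le m},b^2)$ in
$\cW^{d,m,1}=(\R^d\times\R\times\R)^m\times\R$. Its \emph{response} is
\[
\mathfrak N^{\IW}(x)=b^2+\sum_{j=1}^m w_j^2\,(w_j^1\cdot x+b_j^1)_+ .
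\]
If $w_j^1\ne0$, the $j$th neuron has the \emph{breakline}
$H_j=\{x:w_j^1\cdot x+b_j^1=0\}$ and the \emph{kink} $\Delta_j=|w_j^1|w_j^2$. It
differs from $\frac12\Delta_j\dist(\cdot,H_j)$ by an affine function.

\begin{defi}
A \emph{curve} is the image $X$ of an injective real analytic map
$\gamma:\R/2\pi\mathbb Z\to\R^d$ with nowhere vanishing derivative, such that $X$
lies in no hyperplane. For a finite set $P\subset X$, let $\cF(P)$ be the space of
continuous functions $f:X\to\R$ that agree with an affine function on each
component of $X\setminus P$. We call such functions \emph{piecewise affine}. The
\emph{width} of $f$ is the least $m$ for which some $\IW\in\cW^{d,m,1}$ satisfies
$\mathfrak N^{\IW}=f$ on $X$, and these networks are the \emph{minimal
representations} of $f$.
\end{defi}

We write $[p,q]$ for the closed arc from $p$ to $q$ in the direction of $\gamma$.
Let $\cA$ be the space of affine functions on $\R^d$, let $\cA_p$ consist of those
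vanishing at $p$, and put $\cA_{pq}=\cA_p\cap\cA_q$. By analyticity, a non-zero
$\ell\in\cA$ has finitely many zeros on $X$. Hence an affine function is
determined by its restriction to any arc. Every $\ell\in\cA$ is represented on $X$
by one neuron, since $\ell=(\ell+c)_+-c$ on $X$ for large $c$.

The \emph{jump} $J_pf\in\cA_p$ of a piecewise affine function at $p$ is its affine
piece after $p$ minus its affine piece before $p$. We call $p$ a
\emph{breakpoint} if $J_pf\ne0$. A function without breakpoints is affine, and
\begin{equation}\label{eq:two}
\cF(\{p,q\})=\cA+\cA_{pq}\1_{[p,q]}.
\end{equation}
If $|P|=n\ge2$, an element of $\cF(P)$ is given by its values on $P$ and by $d-1$
further parameters on each of $n$ arcs. Thus
\begin{equation}\label{eq:dim}
\dim\cF(P)=dn .
\end{equation}

For non-constant $\ell\in\cA$, let $\eps_p(\ell)$ be $1$ if $\ell\circ\gamma$
changes sign from negative to positive at $p$, let it be $-1$ for the opposite
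change, and $0$ otherwise. The points with $\eps_p(\ell)\neq0$ are the
\emph{crossings} of the hyperplane $H=\{\ell=0\}$. They form a set $C(H)$ of even
cardinality.

A \emph{truss} $T$ is a finite sequence of distinct hyperplanes $H_1,\dots,H_e$
with $C(H_j)\ne\emptyset$, called \emph{bars}, together with non-zero kinks
$\Delta_1,\dots,\Delta_e$. The crossings of its bars are its \emph{joints}.
Choosing $\ell_j\in\cA$ with $|\ell_j|=\dist(\cdot,H_j)$, we set
\begin{equation}\label{eq:jump}
f_T=\frac12\sum_{j=1}^e\Delta_j|\ell_j|,\qquad\text{so that}\qquad
J_pf_T=\sum_{j=1}^e\Delta_j\,\eps_p(\ell_j)\,\ell_j .
\end{equation}
In particular, a joint that is not a breakpoint of $f_T$ is a crossing of at least
two bars. The truss of a network is obtained by adding up the kinks on each
breakline and discarding the breaklines with total kink zero or without
crossings. On $X$, the response then differs from $f_T$ by an affine function.

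We count parameters in the o-minimal structure $\R_{\mathrm{an}}$; see
\cite{vdD98}, \cite{vdDM96}. Every set described by a first-order formula in
polynomials and $\gamma|_{[0,2\pi]}$ is definable in it. This covers the sets of
trusses and functions in Section~\ref{sec:min}, where we use the values at $dn$
suitable points as coordinates on $\cF(P)$. We need the following standard facts.
\begin{itemize}
\item Definable maps do not raise the dimension.
\item If all fibres of a definable map $A\to B$ have dimension at most $k$, then
$\dim A\le\dim B+k$.
\item A definable subset of $\R^N$ of dimension less than $N$ is a nowhere dense
null set.
\item The finite members of a definable family have bounded cardinality.
\end{itemize}
By the last fact, there is a $\kappa=\kappa(X)$ such that every hyperplane meets
$X$ in at most $\kappa$ points.

\begin{rem}[Spheres]\label{rem:sphere}
Suppose that the inputs lie on the unit sphere of $\R^d$ with $d\ge3$. A
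hyperplane meeting the open unit ball cuts the sphere in a set that is not covered
by finitely many other hyperplanes. If its total kink is non-zero, the response is
not differentiable along the sphere at the uncovered points. So these breaklines
are determined by the response. If there are $n$ of them, the minimal width is $n$
or $n+1$, as the remaining affine function costs at most one neuron.
\end{rem}

\section{Minimal representations on curves}\label{sec:min}

Throughout this section, $X$ is a curve and $P\subset X$ has $n\ge2$ elements.
Joints outside $P$ are called \emph{hidden}. A truss $T$ with $f_T\in\cF(P)$ is
\emph{anchored} if each bar $H_j$ has a crossing in
\[
P_{j-1}=P\cup C(H_1)\cup\dots\cup C(H_{j-1}).
\]
We begin with a lemma on such trusses.

\begin{lemma}\label{lem:dim}
\begin{enumerate}
\item[(i)] After reordering, every truss $T$ with $f_T\in\cF(P)$ splits into an
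anchored truss $T'$ and a truss $T''$ for which $f_{T''}$ is affine on $X$.
\item[(ii)] The anchored trusses with $e$ bars form a set of dimension at most
$(d-1)e$. Those with a hidden joint form a set of dimension at most $(d-1)e-1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i): As long as possible, select a bar that has a crossing in $P$ or in common
with a bar already selected. This gives $T'$. A joint $q$ of the remaining truss
$T''$ is neither in $P$ nor a joint of $T'$, so $J_qf_{T''}=J_qf_T=0$. Hence
$f_{T''}$ is affine and $f_{T'}\in\cF(P)$.

(ii): We may fix the set $N$ of indices $j$ with $C(H_j)\not\subset P_{j-1}$. It
is non-empty exactly if there is a hidden joint. Given $H_1,\dots,H_{j-1}$, the
set $P_{j-1}$ is finite. The hyperplane $H_j$ passes through one of its points,
and through two of them if $j\notin N$. So the tuples $(H_1,\dots,H_e)$ form a set
of dimension at most
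\[
(d-1)|N|+(d-2)(e-|N|)=(d-2)e+|N|.
\]
If $N=\emptyset$, we add $e$ for the kinks and are done.

Let $N\ne\emptyset$ and fix the bars of such a truss. For $j\in N$ choose
$q_j\in C(H_j)\setminus P_{j-1}$. By \eqref{eq:jump}, the kinks solve the linear
system
\begin{equation}\label{eq:system}
\sum_{i\ge j}\Delta_i\,\eps_{q_j}(\ell_i)\,\ell_i=0\qquad(j\in N).
\end{equation}
Let $j^*=\max N$. A second bar $H_{i^*}$ crosses at $q_{j^*}$, and $i^*>j^*$.
Consider a solution of \eqref{eq:system} that vanishes outside $N\cup\{i^*\}$.
Since $\ell_{j^*}$ and $\ell_{i^*}$ are linearly independent, the equation for
$j^*$ gives $\Delta_{j^*}=\Delta_{i^*}=0$. The other equations, taken in
decreasing order, give $\Delta_j=0$ for all $j\in N$. Thus the solution space has
dimension at most $e-|N|-1$, and the total is at most $(d-1)e-1$.
\end{proof}

For $d=2k$, the \emph{Fourier curve} is parametrized by
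$\gamma(t)=(\cos t,\sin t,\dots,\cos kt,\sin kt)$. Its piecewise affine functions
are the continuous trigonometric splines of degree $k$.

\begin{theorem}\label{thm:lower}
Let $m_*=n+\lceil (n-2)/(d-1)\rceil$.
\begin{enumerate}
\item[(i)] Outside a nowhere dense null set, all $f\in\cF(P)$ have width at least
$m_*$.
\item[(ii)] If $X$ is the Fourier curve, then the width equals $m_*$ on a
non-empty open subset of $\cF(P)$, and it is at most $2n+3$ on all of $\cF(P)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i): Let a network with $m$ neurons represent $f\in\cF(P)$, and let the anchored
part $T'$ of its truss have $e\le m$ bars. Then $f\in f_{T'}+\cA$. By
Lemma~\ref{lem:dim}, $f$ lies in a set of dimension at most
\begin{equation}\label{eq:count}
(d-1)e+d+1,
\end{equation}
and this bound drops by one if $T'$ has a hidden joint. If $e=m$, every neuron has
its own bar. In that case $f$ is determined by $T'$, the side of each bar on which
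its neuron is active, and $b^2$. So \eqref{eq:count} can be replaced by
\begin{equation}\label{eq:count2}
(d-1)m+1 .
\end{equation}
Altogether, the functions of width at most $m$ form a set of dimension at most
$(d-1)m+2$. For $m<m_*$ this is less than $dn=\dim\cF(P)$.

(ii): On $X$, the affine functions are the trigonometric polynomials of degree at
most $k$. Their values at any $d+1$ points can be prescribed. For $p\ne q$, let
$U_{pq}$ be the set of all $A\in\cA_{pq}$ that have simple zeros at $p$ and $q$
and no other zeros on $X$. It is open in $\cA_{pq}$ and contains a trigonometric
polynomial $\lambda_{pq}$ of degree one. For $A\in U_{pq}$, the function
$A\1_{[p,q]}$ equals $A_+$ or $-(-A)_+$, so it costs one neuron.

Fix two points $a,b\in P$ and divide the others into
$\lceil (n-2)/(d-1)\rceil$ non-empty groups of at most $d-1$ points. Let $G$ be
the directed graph consisting of the edge $ab$ and, for each group, a path from
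$a$ through this group to $b$. It has $m_*-1$ edges. We claim that the linear map
\begin{equation}\label{eq:ears}
\cA\times\prod_{pq\in G}\cA_{pq}\to\cF(P),\qquad
(A,(A_{pq}))\mapsto A+\sum_{pq\in G}A_{pq}\1_{[p,q]},
\end{equation}
is onto. Let $f\in\cF(P)$ and let $a=q_0,q_1,\dots,q_{r+1}=b$ be one of the paths.
Put $A_i=A_0+J_{q_1}f+\dots+J_{q_i}f$ for $i\le r$. The conditions $A_0(q_0)=0$
and $A_i(q_{i+1})=0$ for $0\le i\le r$ prescribe $A_0$ at $r+2\le d+1$ points, so
they can be met. Then $A_i\in\cA_{q_iq_{i+1}}$, and
$\sum_iA_i\1_{[q_i,q_{i+1}]}$ has the same jumps as $f$ at $q_1,\dots,q_r$. After
subtracting these sums from $f$ we are left with an element of $\cF(\{a,b\})$, and
the claim follows from \eqref{eq:two}.

Being onto, the map \eqref{eq:ears} sends $\cA\times\prod U_{pq}$ to a non-empty
open set. All functions in this set have width at most $m_*$. Together with (i),
this proves the first assertion.

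For the second, let $f\in\cF(P)$ and choose $q\in X\setminus P$ with
$(J_pf)(q)\ne0$ for all breakpoints $p$. For $q'\ne q$ close to $q$, put
\[
M_p=\frac{(J_pf)(q')}{\lambda_{pq}(q')},\qquad
B_p=J_pf-M_p\lambda_{pq}\in\cA_{pq'} .
\]
As $q'\to q$, we have $|M_p|\to\infty$ and $-B_p/M_p\to\lambda_{pq}$. So
eventually $B_p$ has exactly two zeros, both simple, and lies in $U_{pq'}$. For
each breakpoint $p$, subtract the two neurons $M_p\lambda_{pq}\1_{[p,q]}$ and
$B_p\1_{[p,q']}$ from $f$. The remainder lies in $\cF(\{q,q'\})$. Since $U_{qq'}$
is open, every element of $\cA_{qq'}$ is a multiple of a difference of two of its
elements. By \eqref{eq:two}, the remainder costs at most three neurons.
\end{proof}

Now let $d=2$ and let $X$ be an \emph{oval}, that is, a curve bounding a convex
set, oriented counterclockwise. Being analytic, it contains no segment, so no
three of its points are collinear. The possible bars are the zero lines of
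\[
\ell_{pq}(x)=\det(q-p,x-p)\qquad(p\ne q\text{ in }X),
\]
and such a line has exactly the crossings $p$ and $q$, with
$\eps_p(\ell_{pq})=-1$. We write the jumps of $f\in\cF(P)$ as
$J_pf=\det(F_p,x-p)$ with $F_p\in\R^2$. The identity $\sum_pJ_pf=0$ says that the
forces $F_p$ have zero resultant and zero torque. For a graph $G$ on $P$ and
numbers $\omega_{pq}=\omega_{qp}$, formula \eqref{eq:jump} shows that
$f-\frac12\sum_{pq\in G}\omega_{pq}|\ell_{pq}|$ is affine if and only if
\begin{equation}\label{eq:statics}
F_p+\sum_{q:\,pq\in G}\omega_{pq}\,(q-p)=0\qquad\text{for all }p\in P.
\end{equation}
These are the equilibrium equations of a framework with stresses $\omega_{pq}$.

A solution of \eqref{eq:statics} with all $F_p=0$ is a \emph{self-stress}. For
instance, \eqref{eq:square} comes from the self-stress of a square with both
diagonals. A graph on $P$ is \emph{isostatic} if it has $2n-3$ edges and no
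non-zero self-stress. By \eqref{eq:dim}, this holds exactly if the functions
$|\ell_{pq}|$, $pq\in G$, form a basis of $\cF(P)/\cA$. Let $\cB(P)$ be the set of
isostatic graphs on $P$.

A \emph{Laman graph} on $n$ vertices has $2n-3$ edges, and any $r\ge2$ of its
vertices span at most $2r-3$ edges. An \emph{alternating closed trail} in an
oriented graph is a closed walk without repeated edges that runs alternately along
and against the orientation.

\begin{theorem}\label{thm:oval}
Let $X$ be an oval.
\begin{enumerate}
\item[(i)] Every $f\in\cF(P)$ has width at most $2n-2$, with equality for almost
every $f$.
\item[(ii)] For almost every $f\in\cF(P)$, the minimal representations form a
$C^\infty$-submanifold with boundary of $\cW^{2,2n-2,1}$. It has
\[
2^{2n-2}\,(2n-2)!\;|\cB(P)|
\]
connected components, each diffeomorphic to $(0,\infty)^{2n-2}\times[0,\infty)$.
\item[(iii)] If $X$ is not an ellipse, then for almost every choice of the $n$
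points, $\cB(P)$ is the set of all Laman graphs on $P$.
\item[(iv)] If $X$ is an ellipse, then for almost every choice of the $n$ points,
$\cB(P)$ consists of the graphs with $2n-3$ edges that have an acyclic orientation
without alternating closed trails. For $n\ge6$ this is a proper subset of the
Laman graphs.
\end{enumerate}
\end{theorem}

\begin{proof}
(i): Join two points of $P$ to each other and to all remaining points. This graph
is isostatic, because a self-stress vanishes on both edges at a vertex of degree
two. So $f$ is a combination of $2n-3$ neurons and an affine function. The lower
bound is Theorem~\ref{thm:lower}(i).

(ii): Let a network with $m=2n-2$ neurons represent $f$, and let $T'$, $T''$ be
the parts of its truss from Lemma~\ref{lem:dim}, where $T'$ has $e$ bars. By
\eqref{eq:count} and \eqref{eq:count2}, each of the following cases confines $f$
to a set of dimension at most $2n-1$:
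\[
e=2n-2;\qquad e\le 2n-4;\qquad e=2n-3\text{ and $T'$ has a hidden joint.}
\]
We exclude these sets. We also exclude the finitely many proper subspaces of
$\cF(P)$ that are spanned by $\cA$, or by the constants, together with some of the
functions $(\ell_{pq})_+$, $p,q\in P$. Then the bars of $T'$ are the edges of an
isostatic graph $G$ on $P$.

Choose one neuron for each bar of $T'$ and consider the neuron that is left. It
does not lie on a bar of $T'$ and is not constant on $X$. Otherwise $f$ would be
in the span of the constants and at most $2n-2$ functions $(\ell_{pq})_+$, which
we have excluded. It does not give a bar of $T''$ either, since a single bar has
non-zero jumps. Hence it has no crossings, and it is a non-constant affine
function on $X$.

Conversely, fix $G\in\cB(P)$ and a direction for each of its edges. Since
$\ell_{qp}=-\ell_{pq}$, the direction selects the active side of the neuron. There
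is a unique expansion
\[
f(x)=\sum_{pq\in G}c_{pq}\,(\ell_{pq}(x))_+ +a\cdot x+b\qquad(x\in X),
\]
and our exclusions ensure that $a\ne0$ and that all $c_{pq}\ne0$. The neuron of
the edge $pq$ must be $(c_{pq}/s_{pq})(s_{pq}\ell_{pq})_+$ with some $s_{pq}>0$.
The last neuron must be
\[
\frac{\tau}{s}\Bigl(\tau s\,a\cdot x-\min_{y\in X}\tau s\,a\cdot y+u\Bigr)_+
\qquad\text{with }\tau\in\{\pm1\},\ s>0,\ u\ge0 .
\]
Every such choice represents $f$ for exactly one $b^2$. Fix $G$, the directions,
$\tau$ and the order of the neurons. Then $((s_{pq}),s,u)\mapsto\IW$ is a smooth
proper embedding of $(0,\infty)^{2n-2}\times[0,\infty)$. A network determines the
discrete data, so the images are disjoint closed sets. Their number is
$|\cB(P)|\cdot2^{2n-3}\cdot2\cdot(2n-2)!$.

(iii): An isostatic graph is a Laman graph, by \eqref{eq:dim} applied to the
subsets of $P$. For the converse it suffices to find one isostatic placement on
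$X$ for each Laman graph. Indeed, a maximal minor of the system \eqref{eq:statics}
is then a non-zero analytic function on $X^n$. We follow the classical induction
\cite{Lam70} and check that each new point can be chosen on $X$. A single edge is
isostatic. By \cite{Lam70} (see also \cite{Whi96}), every Laman graph $G$ with at
least three vertices arises from a Laman graph $G'$ with one vertex less in one of
two ways.

In the first, a vertex of degree two is added. Any new point of $X$ will do, as in
(i). In the second, an edge $ab$ is deleted and a new vertex $x$ is joined to $a$,
$b$ and a third vertex $c$. Here we use \emph{motions}, that is, families $(u_p)$
in $\R^2$ with $(p-q)\cdot(u_p-u_q)=0$ on all edges. This is the transposed system
of \eqref{eq:statics}. So a graph on $r$ points with $2r-3$ edges is isostatic
exactly if its only motions are the trivial ones, which come from translations and
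rotations.

Place $G'$ isostatically on $X$. The motions of $G'-ab$ are spanned by the trivial
ones and one motion $u$ with $(a-b)\cdot(u_a-u_b)\ne0$. Let $Q(x)$ be the
determinant of the $3\times3$ matrix with the rows
\[
\bigl(x-p,\ (x-p)\cdot u_p\bigr),\qquad p=a,b,c .
\]
After subtracting a trivial motion, a motion of $G$ restricts to some $\lambda u$,
and $(u_x,-\lambda)$ lies in the kernel of this matrix. Hence $G$ is isostatic if
$Q(x)\ne0$. The minors $\det(x-p,x-q)$ are affine in $x$, so $Q$ has degree at
most two. At $x=(a+b)/2$ the first two rows add up to
$(0,0,\frac12(b-a)\cdot(u_a-u_b))$, and $x-b$, $x-c$ are linearly independent.
Thus $Q\not\equiv0$. An oval that is not an ellipse lies on no conic, so there is
a new point $x\in X$ with $Q(x)\ne0$.

(iv): We use the following theorem of Bernstein \cite{Ber17}. The polynomials
$\det(v_i,v_j)$, $ij\in G$, in $v_1,\dots,v_n\in\R^2$ are algebraically
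independent if and only if $G$ has an acyclic orientation without alternating
closed trails. The reduction to this theorem is a case of \cite{CS23}, and we
include it.

After an affine map, $X$ is the unit circle and
$p_i=(\cos2\theta_i,\sin2\theta_i)$. Then
\[
\ell_{p_ip_j}(\cos2\theta,\sin2\theta)
=4\sin(\theta_j-\theta_i)\sin(\theta-\theta_i)\sin(\theta-\theta_j).
\]
Put $v_i=(\cos\theta_i,\sin\theta_i)$ and
$\lambda_{ij}=\omega_{ij}\sin(\theta_j-\theta_i)=-\lambda_{ji}$. The self-stress
equations $\sum_j\omega_{ij}\ell_{p_ip_j}=0$ become
\begin{equation}\label{eq:skew}
\sum_{j:\,ij\in G}\lambda_{ij}v_j=0\qquad(i=1,\dots,n).
\end{equation}
This says that $\sum_{i<j}\lambda_{ij}\det(v_i,v_j)$ has differential zero at
$(v_1,\dots,v_n)$. The existence of a non-zero solution $\lambda$ is not affected
by rescaling the $v_i$. By the Jacobian criterion, $G$ therefore has no non-zero
self-stress for almost all angles if the determinants are algebraically
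independent, and it has one for all angles otherwise.

For $K_{3,3}$, take non-trivial relations $\sum_i\alpha_iv_i=0$ and
$\sum_j\beta_jv_j=0$ within the two vertex classes. Then
$\lambda_{ij}=\alpha_i\beta_j$ solves \eqref{eq:skew}; this is the self-stress of
\cite{BR80}. Adding vertices of degree two to $K_{3,3}$ gives a Laman graph that
is not isostatic, for every $n\ge6$.
\end{proof}

\begin{rem}[No breakline is identifiable]
For $n\ge4$, every pair of points is omitted by one of the graphs used in the
proof of (i). So for almost every $f\in\cF(P)$, no line is a breakline of all
minimal representations. On $\R^d$, in contrast, every breakline of $f$ occurs in
every representation \cite[Lemma~3.1]{DK22}.
\end{rem}

\begin{rem}[Exceptional functions]
``Almost every'' refers to functions with given breakpoints, not to network
parameters. For an arbitrary $f$ the width is $e$ or $e+1$, where $e$ is the least
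number of bars of a truss with the jumps of $f$, hidden joints being allowed. On an
oval, $e$ can be as small as $n/2$, which happens for chords without common
endpoints.
\end{rem}

\section{Representability of piecewise affine functions on curves}

In this section we ask whether all piecewise affine functions on a manifold are
responses of shallow networks. The obstruction found in \cite[Example~4.2]{DK22}
is local, and it persists as soon as the manifold has dimension two.

\begin{exa}[A function that is not representable on a surface]
Let $Y\subset\R^d$ be a $C^1$-submanifold of dimension at least two and let
$z\in Y$. Choose $\ell_1,\ell_2\in\cA_z$ whose linear parts are coordinates on a
plane in the tangent space $T_zY$. Suppose that a response agrees on $Y$ with
$\max(0,\ell_1,\ell_2)$. Both functions are Lipschitz, so their one-sided
derivatives at $z$ agree in all tangent directions. These derivatives exhibit
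$\max(0,x,y)$ as the response of a shallow network on $\R^2$. This is impossible.
A response fails to be differentiable on a union of full lines, whereas
$\max(0,x,y)$ does so on three rays.
\end{exa}

On a curve there is no obstruction. Note that every continuous piecewise affine
function on $\R^d$ with finitely many pieces restricts to a piecewise affine
function on $X$. So the next theorem applies to all deep ReLU networks.

\begin{theorem}\label{thm:rep}
For every curve $X\subset\R^d$ there is a constant $C(X)$ such that every
piecewise affine function on $X$ with $n$ breakpoints has width at most
$C(X)(n+1)$.
\end{theorem}

\begin{proof}
We correct the function on larger and larger balls. A scheme of this kind is used
in \cite{HS17} for approximation by deep narrow networks.

\emph{Step 1: choice of the origin.} The vectors $\gamma'(t)$ and $\gamma''(t)$
are linearly independent for all but finitely many $t$. So the points $o$ for
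which $\gamma(t)-o$ is orthogonal to both, for some $t$, form a set of dimension
at most $d-1$. We place the origin outside this set. For each
$z=\gamma(t_0)\in X$, let
\[
\ell_z(x)=z\cdot(x-z).
\]
Then $\ell_z\circ\gamma$ has a zero of order $\nu\in\{1,2\}$ at $t_0$, and
$\ell_z(x)<0$ whenever $|x|\le|z|$ and $x\ne z$. We write
$X_r=\{x\in X:|x|\le r\}$.

\emph{Step 2: a local statement.} We show that each $z\in X$ has an open arc
$I'\ni z$ and a radius $r>\sup_{x\in I'}|x|$ with the following property: every
piecewise affine $g$ with support in $I'$ and $n$ breakpoints agrees on $X_r$ with
the response of a network with at most $8n$ neurons.

Choose a small open arc $I\ni z$ such that the $\nu$th derivative of
$\ell_z\circ\gamma$ does not vanish on $\bar I$. By compactness there is an
$r>|z|$ with $\ell_z<0$ on $X_r\setminus I$. Both properties, and the sign of the
derivative, persist for all $\ell$ in an open neighbourhood $U\subset\cA$ of
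$\ell_z$. We only use neurons $\ell_+$ with $\ell\in U$. They vanish on
$X_r\setminus I$, so it suffices to represent $g$ on $I$. If a subspace of $\cA$
meets $U$, then each of its elements $A$ has the form $c(\ell-\ell')$ with
$\ell,\ell'$ in the intersection. We then consider the two neurons
\begin{equation}\label{eq:pair}
c\,(\ell_+-\ell'_+).
\end{equation}

Let $\nu=1$. Reversing $\gamma$ if necessary, we assume that the elements of $U$
increase along $I$. If $I'\subset I$ is small, then $\cA_p$ meets $U$ for all
$p\in I'$. For $A\in\cA_p$, the function \eqref{eq:pair} vanishes on $I$ before
$p$ and equals $A$ after $p$. Summing over the jumps of $g$ gives a representation
with $2n$ neurons.

Let $\nu=2$ and put $\tau(x)=\gamma'(t_0)\cdot(x-z)$. For distinct $p,q$ near $z$,
there are unique $\alpha,\beta\in\R$ with $\ell_z-\alpha-\beta\tau\in\cA_{pq}$. By
the mean value theorem they tend to zero as $p,q\to z$. So for small $I'$, the
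space $\cA_{pq}$ meets $U$ whenever $p$ precedes $q$ in $I'$. An element of
$\cA_{pq}\cap U$ is strictly concave or strictly convex along $I$, and has no zeros
in $I$ besides $p$ and $q$. In particular, no three points of $I'$ are collinear.

For $A\in\cA_{pq}$, the function \eqref{eq:pair} equals $A\1_{[p,q]}$ on $I$ in
the concave case and $A-A\1_{[p,q]}$ in the convex case. In the convex case, the
elements of $U$ that are positive on $\bar I$ form a non-empty open set, so two
more neurons produce $A$ on $I$. Thus $A\1_{[p,q]}$ costs at most four neurons.

Let $p_1,\dots,p_n$ be the breakpoints of $g$ in their order. If $n\ge3$, then
$\cA_{p_1}=\cA_{p_1p_2}+\cA_{p_1p_3}$, since the three points are not collinear.
So we can remove the breakpoint $p_1$ by subtracting
$A\1_{[p_1,p_2]}+B\1_{[p_1,p_3]}$ with $A\in\cA_{p_1p_2}$ and $B\in\cA_{p_1p_3}$.
Repeating this, we arrive at a function $A\1_{[p_{n-1},p_n]}$. Hence $g$ is a sum
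of at most $2n$ functions of this form, which proves the local statement.

\emph{Step 3: iteration.} Cover $X$ by finitely many arcs $I'$ from Step 2, and
let $\eta>0$ be the least of the numbers $r-\sup_{x\in I'}|x|$. Choose points
$z_1,\dots,z_M\in X$ in cyclic order such that each arc $[z_{i-1},z_{i+1}]$ lies in
one arc of the cover. Let $h_i\in\cF(\{z_{i-1},z_i,z_{i+1}\})$ be supported in
$[z_{i-1},z_{i+1}]$ with $h_i(z_i)=1$. A piecewise affine $f$ with $n$ breakpoints
is the sum of the piecewise affine functions
\[
f_i=f(z_i)h_i+\bigl(f-f(z_i)h_i-f(z_{i+1})h_{i+1}\bigr)\1_{[z_i,z_{i+1}]}.
\]
Together they have at most $n+3M$ breakpoints. Moreover, $f_i$ is supported in
$[z_{i-1},z_{i+1}]$, and it is zero if $f$ vanishes on that arc.

Suppose that $f$ vanishes on $X_\rho$; this holds trivially for $\rho=0$. If
$f_i\ne0$, the corresponding arc $I'$ contains a point of norm greater than $\rho$,
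so its radius satisfies $r\ge\rho+\eta$. By Step 2, a network with at most
$8(n+3M)$ neurons agrees with $f$ on $X_{\rho+\eta}$. The difference vanishes on
$X_{\rho+\eta}$ and has at most $n+8\kappa(n+3M)$ breakpoints. We repeat the
argument with the difference. After a number of rounds that depends only on $X$ we
have $X_\rho=X$, and the theorem follows.
\end{proof}

In this proof every round multiplies the number of breakpoints. We finally show
that exponential growth cannot be avoided. We call pairwise disjoint closed arcs
$Z_0,Z_1,\dots$ of a plane curve \emph{nested} if each lies in the interior of the
convex hull of the next. This property is stable under small perturbations. For an
example, join three-quarter circles of radii $2^i$ around the origin to a smooth
simple closed spiral, and approximate it by a trigonometric polynomial.

\begin{theorem}\label{thm:exp}
Let $k\ge2$ and let $\gamma$ parametrize a plane curve with nested arcs
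$Z_0,\dots,Z_{2k}$. Let $\Xi$ be the space of $\R^2$-valued trigonometric
polynomials of degree at most $4^k$. For almost every sufficiently small
$\xi\in\Xi$, the curve parametrized by $\gamma+\xi$ has the following property.
Every piecewise affine function that is not affine and has all its breakpoints in
the perturbed arc $Z_0$ has width at least $2^{k-2}$.
\end{theorem}

\begin{rem}[Two breakpoints, and the benefit of depth]
The theorem applies to functions with only two breakpoints. It also applies to
$(\delta-|x_1-z_1|-|x_2-z_2|)_+$, where $z=(z_1,z_2)$ is an inner point of the
perturbed arc $Z_0$ and $\delta>0$ is small. This function is computed by five
neurons in two hidden layers.
\end{rem}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
Let $\Xi_0\subset\Xi$ be an open ball around zero on which $\gamma+\xi$
parametrizes a curve $X^\xi$ with nested arcs, again denoted by $Z_i$. Say that a
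point is \emph{constructible} from a finite set $A\subset\R^2$ if it is the
intersection of two distinct lines, each passing through two points of $A$. We
first show that almost every $\xi\in\Xi_0$ satisfies the following condition.
\begin{itemize}
\item[($*$)] If $A,B\subset X^\xi$ are disjoint, $|A|+|B|\le4^k$, and every point
of $B$ is constructible from $A$, then $|B|\le|A|$.
\end{itemize}
Fix cardinalities $a<b$ with $a+b\le4^k$, and fix which points of $A$ are used for
each point of $B$. There are finitely many such choices. Each gives a smooth map
from an open subset of $\R^{2a}$ to $\R^{2b}$, whose graph has codimension $2b$.
On the set where the $t_i$ are distinct, the map
\[
(\xi,t_1,\dots,t_{a+b})\mapsto\bigl((\gamma+\xi)(t_i)\bigr)_{i\le a+b}
\in\R^{2a}\times\R^{2b}
\]
is a submersion, by trigonometric interpolation. So the preimage of the graph is a
manifold of dimension $\dim\Xi+a-b<\dim\Xi$. Its projection to $\Xi_0$ is a null
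set, which proves the claim.

Now let $\xi$ satisfy ($*$), and let $f$ be as in the theorem and represented with
$m$ neurons. We may assume that $m<2^k$. For $j=1,\dots,k$, let $S_j$ be the set
of joints of the truss that lie in $Z_{2j-1}\cup Z_{2j}$, and put
$s_j=|S_1|+\dots+|S_j|$. These joints are not breakpoints, so each lies on two
distinct bars. In particular $s_k\le\binom m2<4^k$.

A line that meets $Z_i$ has points of every later arc strictly on both of its
sides, and hence has a crossing in each of these arcs. Some bar passes through a
breakpoint of $f$, so $s_1\ge2$. For $j\ge2$, every bar through a point of
$B=S_1\cup\dots\cup S_{j-1}$ has two joints in $S_j$. Choose two for each such bar
and let $A\subset S_j$ be the set of chosen joints. Every point of $B$ is
constructible from $A$, so ($*$) gives
\[
s_{j-1}\le|A|\le\min(|S_j|,\,2m).
\]
The first bound yields $s_j\ge2s_{j-1}$ and hence $s_j\ge2^j$. The second, for
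$j=k$, yields $2m\ge s_{k-1}\ge2^{k-1}$.
\end{proof}

\end{document}
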